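# DIMENSION LIMITS OF VARIABLE SPLITTING FOR BINARY QUADRATIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Lagrangean decompositions of quadratic problems in $n$ binary variables. The feasible sets of the subproblems and the equations linking them are fixed before the quadratic coefficients are given. The subproblems are otherwise arbitrary, and are solved exactly. We prove that, for some $\varepsilon>0$ and all large $n$, every such decomposition with at most $\exp(\varepsilon n/\log^2 n)$ subproblems of dimension at most $\varepsilon n^2/\log^2 n$ has a duality gap on some instance. Both limits are best possible apart from the factors $\log^2 n$ and the constant. The same limits apply to constant-factor approximations of the positive semidefinite cone. They also give a nearly exponential worst-case lower bound on the length of bound improving sequences that use such decompositions.

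## 1. INTRODUCTION

The subject of this paper is whether a binary quadratic problem can be traded, through Lagrangean duality, for subproblems with fewer coefficients. Bárcia and Coelho (1987) met this question when they extended bound improving sequences to nonlinear problems. Their general method produced quadratic knapsack subproblems, which have about $n^2/2$ coefficients. They split the variables to obtain a linear knapsack problem and a convex program instead, and expected an efficient algorithm to result.

One may try to strengthen this construction with more knapsacks, other NP-hard subproblems, or convex programs over any cones. We treat all these choices at once, under one restriction: the feasible sets of the added subproblems, and the equations linking them, must not depend on the quadratic coefficients. We show that closing the duality gap on all instances requires either a subproblem of dimension $\Omega(n^2/\log^2 n)$ or $\exp(\Omega(n/\log^2 n))$ subproblems. One subproblem of dimension $n(n+1)/2$ is enough, and so are $2^n$ subproblems of dimension one. Thus, up to logarithmic factors, an exact decomposition of this kind is as large as the original problem or as large as complete enumeration.

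Section 2 discusses earlier work and proves the result, by way of an inequality for nonnegative matrices of low rank. Section 3 applies it to bound improving sequences, where the knapsack subproblem and the convexified constraint of Bárcia and Coelho are allowed to depend on the instance. Section 4 contains closing remarks.

## 2. DECOMPOSITIONS WITH SUBPROBLEMS OF LOW DIMENSION

Variable splitting, or Lagrangean decomposition, was developed by Jörnsten and Näsberg (1986) and Guignard and Kim (1987). In primal terms it is a lift over a product of convex sets (Gouveia, Parrilo and Thomas, 2013).

Most lower bounds for such lifts depend on the kind of set used. Fiorini et al. (2015) proved that the cut polytope needs exponentially many linear inequalities. Fawzi and Parrilo (2013) did the same for semidefinite blocks of fixed order. Lee, Raghavendra and Steurer (2015) treated general semidefinite programs, for which exponential bounds have recently appeared (Kothari and Lin, 2026; arXiv:2612.35578). These results do not cover a subproblem such as a knapsack polytope, whose own description may be exponentially large.

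The closest work concerns the positive semidefinite cone. Extending Fawzi (2021), Song and Parrilo (2023) showed that a constant-factor approximation by semidefinite blocks of order $k$ needs $\exp(\Omega(\min\{\sqrt n,n/k\}))$ blocks. Saunderson (2020) excluded exact lifts of this cone over products of cones with short chains of faces. We assume nothing about the sets except their dimension.

It is convenient to work on $H=\{-1,1\}^n$. A quadratic function of $x\in H$ is an affine function of $(x,xx^T)$. A **decomposition** with $R\ge1$ subproblems of dimension $D$ is a system

$$
\mathcal A(x,X,y_0,y_1,\dots,y_R)=0,\qquad y_k\in Y_k\quad(k=1,\dots,R).\tag{DEC}
$$

Here $\mathcal A$ is affine, $X$ is a symmetric matrix with unit diagonal, $y_0$ is a vector of free variables, and each $Y_k\subseteq\mathbb R^D$ is convex. Let $\mathcal P$ be the set of pairs $(x,X)$ that extend to a solution. We require $(x,xx^T)\in\mathcal P$ for every $x\in H$.

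Relaxing the equations leaves one linear optimization problem over each $Y_k$. A discrete subproblem is represented by its convex hull, and a linear inequality is a subproblem of dimension one. By weak duality, the Lagrangean bound for a quadratic objective is at most the minimum of its linearization over $\mathcal P$. It therefore suffices to show that $\mathcal P$ contains points that it should not.

We shall do so by proving that a nonnegative matrix of rank well below $n^2$ has limited control over the distribution of an inner product $\alpha\cdot x$. For rank one, statements of this kind underlie the lower bounds for the gap Hamming problem (Chakrabarti and Regev, 2012; Vidick, 2012; Sherstov, 2012). Our use of random projections and concentration follows that line of work. Our first step, which cuts a measure into well concentrated pieces, is in the spirit of Austin (2018) and Eldan (2020).

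**Notation.** Fix a constant $\xi\ge1$ and put

$$
\theta=\xi/\sqrt n,\qquad \gamma=e^{-\xi^2/2},\qquad L=10^5\xi^4 .
$$

In Theorems 1 to 4, all constants depend only on $\xi$, and $n$ is large in terms of $\xi$. Logarithms are natural. We write $|\cdot|$ for the Euclidean norm of the entries of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The symbol $\mathbb E$ without a subscript denotes a uniform average.

For a probability measure $\pi$ on $H$ with mean $\mu$ and covariance matrix $\Sigma$, put

$$
\bar x=x-\mu,\qquad W=\bar x\bar x^T-\Sigma .
$$

We call $\pi$ **regular** if $|\mu|^2\le 6n/L$, $\|\Sigma\|\le C_0$, and every event $F$ of probability $p>0$ satisfies

$$
\bigl|\mathbb E_\pi[\bar x\mid F]\bigr|+\bigl|\mathbb E_\pi[W\mid F]\bigr|\le C_0\log(e/p).\tag{1}
$$

The constant $C_0$ is supplied by the first theorem.

**Theorem 1:** For a suitable constant $C_0$, the following holds for every $\nu:H\to[0,1]$. There is a partition $E_0,E_1,E_2,\dots$ of $H$ such that $\mathbb E[\nu 1_{E_0}]<e^{-n/L}$ and, for each $j\ge1$, the probability measure proportional to $\nu 1_{E_j}$ is regular.

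**Proof:** Write $m(E)=\mathbb E[\nu1_E]$. It is enough to find one regular part inside any set $U$ with $m(U)\ge e^{-n/L}$, since we can remove it and repeat.

If $m(E)>0$, let $\mu_E$ and $\Sigma_E$ be the mean and covariance of the measure proportional to $\nu1_E$, and define

$$
\Phi(E)=|\mu_E|^2-\log\det(I+\Sigma_E).
$$

Since $\operatorname{tr}\Sigma_E\le n$, we have $-n\le\Phi(E)\le n$. Choose $E\subseteq U$ maximizing $\Phi(E)+L\log m(E)$, and let $\pi,\mu,\Sigma$ refer to this set. Comparison with $U$ gives $m(E)\ge e^{-3n/L}$. So $\pi$ has density at most $e^{3n/L}$ with respect to the uniform measure, and

$$
|\mu|^2\le\log\mathbb E_\pi e^{\mu\cdot x}\le 3n/L+|\mu|^2/2 .
$$

This proves $|\mu|^2\le 6n/L$.

Let $F\subseteq E$ have probability $p>0$. Put

$$
\delta=\mathbb E_\pi[\bar x\mid F],\qquad M=I+\Sigma,\qquad B=M^{-1/2}(I+\Sigma_F)M^{-1/2},
$$

$$
d(F)=2\mu\cdot\delta-\operatorname{tr}\bigl(M^{-1}\mathbb E_\pi[W\mid F]\bigr).
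$$

Let $\beta_1,\dots,\beta_n$ be the eigenvalues of $B$. From $\mathbb E_\pi[W\mid F]=\Sigma_F+\delta\delta^T-\Sigma$ we obtain the identity

$$
\Phi(F)-\Phi(E)-d(F)=|\delta|^2+\delta^TM^{-1}\delta+\sum_i(\beta_i-1-\log\beta_i).\tag{2}
$$

Every term on the right is nonnegative.

Suppose $p<1$ and let $F'=E\setminus F$. By (2) for $F'$ and the choice of $E$,

$$
d(F')\le\Phi(F')-\Phi(E)\le L\log\frac1{1-p}\le\frac{Lp}{1-p}.
$$

Since $p\,d(F)+(1-p)\,d(F')=0$, it follows that $d(F)\ge-L$. The choice of $E$ also gives $\Phi(F)-\Phi(E)\le L\log(1/p)$. Hence the right side of (2) is at most

$$
\Lambda=L\log(e/p).
$$

This is also true for $p=1$, when that side vanishes.

In particular $|\delta|^2\le\Lambda$. Taking $F=\{u\cdot\bar x\ge s\}$, for a unit vector $u$ and $s>0$, gives $\pi(F)\le e^{1-s^2/L}$. Integrating both tails gives $\|\Sigma\|\le2eL$.

Finally,

$$
\beta-1-\log\beta\ge\tfrac14\min\{(\beta-1)^2,|\beta-1|\}\qquad(\beta>0).
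$$

Thus $|B-I|^2\le4\Lambda+16\Lambda^2\le25\Lambda^2$, and

$$
\bigl|\mathbb E_\pi[W\mid F]\bigr|\le\|M\|\,|B-I|+|\delta|^2\le(6+10eL)\Lambda .
$$

Together with the bound on $\delta$, this proves (1). ∎

A regular measure keeps its moments under control when it is reweighted.

**Theorem 2:** Let $\pi$ be regular, and let $\phi$ be a real function with $\mathbb E_\pi|\phi|\le1$ and $\mathbb E_\pi\phi^2\le2n^3$. Then, for constants $C_1$ and $C_2$,

$$
|\mathbb E_\pi[\phi\bar x]|+|\mathbb E_\pi[\phi W]|\le C_1\log n,\tag{3}
$$

$$
|\mathbb E_\pi[\phi\,\bar x^{\otimes j}]|\le C_2^{\,j}\,n^{j/2-1}\log n\qquad(j\ge3).\tag{4}
$$

**Proof:** For (3) we may treat the positive and negative parts separately, so assume $\phi\ge0$. Put $K=2n^3$ and $p_s=\pi(\phi>s)$. Since $\phi=\int_0^\infty1_{\{\phi>s\}}\,ds$, inequality (1) bounds the left side of (3) by

$$
C_0\int_0^\infty p_s\log(e/p_s)\,ds .
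$$

On $[0,K]$ we use $p\log(e/p)\le p\log K+1/K$, which bounds this part of the integral by $\log K+1$. For $s>K$ we use $p_s\le K/s^2$ and the fact that $p\log(e/p)$ increases on $[0,1]$. This bounds the rest by $\log K+3$, and (3) follows.

Put $T_j=\mathbb E_\pi[\phi\,\bar x^{\otimes j}]$. For a tuple $J$ of $j-2$ indices, let $\bar x_J$ be the product of the corresponding coordinates of $\bar x$. Then

$$
\mathbb E_\pi[\phi\,\bar x_J\,\bar x\bar x^T]=\mathbb E_\pi[\phi\,\bar x_JW]+T_{j-2}(J)\,\Sigma .
$$

As $|\bar x_J|\le2^{j-2}$, inequality (3) applies to $2^{2-j}\phi\,\bar x_J$. Also $|\Sigma|\le C_0\sqrt n$. Taking the Euclidean norm over all $J$ gives

$$
|T_j|\le C_1(2\sqrt n)^{j-2}\log n+C_0\sqrt n\,|T_{j-2}|.
$$

By (3), $|T_1|=O(\log n)$ and $|T_2|=O(\sqrt n)$. This proves (4) for $j=3,4$, and induction gives the remaining cases. ∎

The dimension enters in the next theorem.

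**Theorem 3:** There is a constant $\varepsilon_1\in(0,1)$ with the following property. Let $\pi$ be regular, and let $V$ be a space of real functions with $\dim V\le\varepsilon_1n^2/\log^2n$. Put

$$
\mathcal G=\{g\in V:\ g\ge0,\ \mathbb E_\pi g=1,\ \mathbb E_\pi g^2\le n^3\},
$$

$$
\Delta(\alpha)=\sup_{g\in\mathcal G}\bigl|\mathbb E_\pi[g\,e^{i\theta\alpha\cdot x}]\bigr|,
$$

with $\Delta=0$ if $\mathcal G$ is empty. Then $\Delta(\alpha)\le4\xi\gamma$ for all but a fraction $2\exp(-\varepsilon_1n/\log^2n)$ of the vectors $\alpha\in H$.

**Proof:** We write the exponential as a centered product, bound $\Delta$ on half of $H$, and then apply concentration of measure.

*Step 1: the product.* By continuity, for each $j$ there is $\varphi_j\in[-\theta,\theta]$ such that

$$
\tau_j=\tan(\theta x_j-\varphi_j)
$$

has mean zero under $\pi$. Every function of $x_j$ is affine, so $\tau_j=a_j\bar x_j$, and here $0\le a_j\le2\theta$. With $\omega(x)=\prod_j\cos(\theta x_j-\varphi_j)$ we have

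$$
e^{i\theta\alpha\cdot x}=e^{i\alpha\cdot\varphi}\,\omega(x)\prod_j(1+i\alpha_j\tau_j).\tag{5}
$$

Since $\tan v=v+O(|v|^3)$, we have $\varphi_j=\theta\mu_j+O(\theta^3)$. Therefore

$$
|\varphi|\le\xi\sqrt{6/L}+o(1)\le0.008/\xi .
$$

As $|\theta x|=\xi$, Taylor expansion now gives, for every $x\in H$,

$$
0.99\,\gamma\le\omega(x)\le1.01\,\gamma,\qquad|\tau|^2\le\xi^2+0.02 .\tag{6}
$$

*Step 2: half of the cube.* For $g\in\mathcal G$ put $\phi=g\omega/\mathbb E_\pi[g\omega]$. By (6), $\phi$ is a probability density to which Theorem 2 applies. It lies in the space $\omega V$. For $s\in\{1,1/\xi\}$, expand

$$
P_s(\alpha)=\mathbb E_\pi\Bigl[\phi\prod_j(1+is\alpha_j\tau_j)\Bigr]
=1+is\,b(\alpha)-s^2q(\alpha)+r_s(\alpha),
$$

where

$$
b(\alpha)=\sum_j\alpha_j\,\mathbb E_\pi[\phi\tau_j],\qquad
q(\alpha)=\sum_{j<k}\alpha_j\alpha_k\,a_ja_k\,\Sigma_{jk},
$$

$$
r_s(\alpha)=-s^2\sum_{j<k}\alpha_j\alpha_k\,a_ja_k\,\mathbb E_\pi[\phi W_{jk}]
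+\sum_{|J|\ge3}(is)^{|J|}\Bigl(\prod_{j\in J}\alpha_ja_j\Bigr)\mathbb E_\pi[\phi\,\bar x_J].
$$

The last sum runs over subsets $J$ of $\{1,\dots,n\}$.

The function $q$ does not depend on $g$, and $\mathbb E q^2\le(2\theta)^4|\Sigma|^2=O(1/n)$. Parseval's identity, (3) and (4) give

$$
\mathbb E|r_s|^2\le(2\theta)^4C_1^2\log^2n+\sum_{j\ge3}\frac{(2\theta C_2)^{2j}}{j!}\,n^{j-2}\log^2n\le C_3\frac{\log^2n}{n^2}.
$$

Moreover $r_s$ depends linearly on $\phi$. As $g$ varies, it therefore stays in a complex space of functions of $\alpha$ whose dimension is at most $\dim V$. If $e_1,e_2,\dots$ is an orthonormal basis of that space, then

$$
|r_s(\alpha)|^2\le\bigl(\mathbb E|r_s|^2\bigr)\sum_k|e_k(\alpha)|^2 .
$$

Consequently

$$
\mathbb E\sup_{g\in\mathcal G}|r_s(\alpha)|^2\le C_3\frac{\log^2n}{n^2}\dim V\le C_3\varepsilon_1 .
$$

Take $\varepsilon_1$ small. By Markov's inequality, at least half of all $\alpha$ satisfy $|q(\alpha)|+|r_s(\alpha)|\le0.1$ for both values of $s$ and all $g\in\mathcal G$.

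Fix such an $\alpha$. By (6),

$$
|P_{1/\xi}(\alpha)|\le\max_x\exp\bigl(|\tau|^2/(2\xi^2)\bigr)\le1.7 .
$$

Taking imaginary parts gives $|b(\alpha)|\le1.8\,\xi$. Hence $|P_1(\alpha)|\le1.1+1.8\,\xi\le2.9\,\xi$. By (5) and (6), $\Delta(\alpha)\le3\xi\gamma$.

*Step 3: concentration.* Replacing $x$ by $\bar x$ in the exponential does not change $\Delta$. By (3), every $g\in\mathcal G$ and $u\in\mathbb R^n$ satisfy

$$
\mathbb E_\pi[g\,(u\cdot\bar x)^2]=u^T\Sigma u+u^T\mathbb E_\pi[gW]u\le C_4|u|^2\log n .
$$

If $\alpha$ and $\alpha'$ differ in at most $\ell$ coordinates, the Cauchy–Schwarz inequality therefore gives

$$
|\Delta(\alpha)-\Delta(\alpha')|\le2\xi\sqrt{C_4\,\ell\,(\log n)/n}.
$$

For $\ell=\gamma^2n/(4C_4\log n)$ the right side equals $\xi\gamma$.

We now use a standard consequence of the bounded differences inequality (McDiarmid, 1989): if a set contains at least half of $H$, then at most a fraction $2e^{-\ell^2/n}$ of $H$ lies at Hamming distance more than $\ell$ from it. Applying this to the set found in Step 2, and decreasing $\varepsilon_1$ if necessary, completes the proof. ∎

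We can now state the inequality for matrices. The rank in it is the ordinary linear rank.

**Theorem 4:** Let $h:H\times H\to[0,1]$ have rank at most $\varepsilon_1n^2/\log^2n$. Then

$$
\bigl|\mathbb E[h(\alpha,x)\,e^{i\theta\alpha\cdot x}]\bigr|\le5\xi\gamma\,\mathbb Eh+3\exp(-\varepsilon_1n/\log^2n).
$$

**Proof:** Let $\nu(x)$ be the average of $h(\alpha,x)$ over $\alpha$, and apply Theorem 1. The columns in $E_0$ contribute at most $e^{-n/L}$ in absolute value.

Let $E$ be another part. Consider the probability distribution on pairs $(\alpha,x)$ proportional to $h(\alpha,x)1_E(x)$. Its column marginal $\pi$ is regular. Call its row marginal $\sigma$, and let $g_\alpha(x)$ be its density with respect to $\sigma\otimes\pi$, defined on the supports of the marginals.

The matrix $(g_\alpha(x))$ comes from a submatrix of $h$ by scaling rows and columns. Its rows are thus probability densities with respect to $\pi$, and they span a space $V$ of dimension at most $\operatorname{rank}h$.

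This matrix is also the kernel of the conditional expectation operator from $L^2(\pi)$ to $L^2(\sigma)$. That operator is a contraction, so its squared Hilbert–Schmidt norm is at most its rank:

$$
\mathbb E_\sigma\mathbb E_\pi\,g_\alpha^2\le\operatorname{rank}h\le n^2 .
$$

We divide the rows into three classes and bound their contributions to $\mathbb E[h1_Ee^{i\theta\alpha\cdot x}]$.

* Rows with $\mathbb E_\pi g_\alpha^2>n^3$ have $\sigma$-probability at most $1/n$. They contribute at most $\mathbb E[h1_E]/n$.
* Other rows that are exceptional in Theorem 3 contribute at most $2\exp(-\varepsilon_1n/\log^2n)\,\mathbb E1_E$, because $h\le1$.
* The remaining rows contribute at most $4\xi\gamma\,\mathbb E[h1_E]$.

Now sum over the disjoint parts $E$. For large $n$ we have $1/n\le\xi\gamma$ and $e^{-n/L}\le\exp(-\varepsilon_1n/\log^2n)$, which gives the result. ∎

We return to decompositions. For $\alpha\in H$ and $t\ge0$, put

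$$
X(\alpha,t)=\Bigl(1+\frac tn\Bigr)I-\frac tn\,\alpha\alpha^T .
$$

This matrix has unit diagonal. Its eigenvalue in the direction $\alpha$ is $1-t+t/n$, and its other eigenvalues are positive. The main result says that a small decomposition fails to exclude almost every such matrix.

**Theorem 5:** For every $\lambda\ge1$ there is $\varepsilon>0$ such that the following holds for all sufficiently large $n$. Let $\mathcal P$ be given by a decomposition with

$$
D\le\frac{\varepsilon n^2}{\log^2n},\qquad R\le\exp\Bigl(\frac{\varepsilon n}{\log^2n}\Bigr).\tag{7}
$$

Then, for all but a fraction $\exp(-\varepsilon n/\log^2n)$ of the vectors $\alpha\in H$,

$$
(0,X(\alpha,t))\in\mathcal P\qquad\text{for all }0\le t\le\lambda .
$$

**Proof:** Take $\xi=7\lambda$ and $\varepsilon=\varepsilon_1/3$. The set $\mathcal P$ is convex and contains $(0,I)$, the average of the points $(x,xx^T)$. So it suffices to treat $t=\lambda$. Let $\mathcal B$ be the set of $\alpha$ with $(0,X(\alpha,\lambda))\notin\mathcal P$, and put $\beta=|\mathcal B|/2^n$.

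For each $x\in H$, fix values $y_0(x),\dots,y_R(x)$ that extend $(x,xx^T)$ to a solution of (DEC). Replace each $Y_k$ by the polytope $\operatorname{conv}\{y_k(x):x\in H\}$. This gives a polyhedron $\mathcal P'\subseteq\mathcal P$ that still contains every $(x,xx^T)$.

Let $\alpha\in\mathcal B$. Some affine function $G_\alpha$ is nonnegative on $\mathcal P'$ and negative at $(0,X(\alpha,\lambda))$. By Farkas' lemma, $G_\alpha$ is a linear combination of the equations plus a sum $\sum_kG_{\alpha,k}(y_k)$, where each $G_{\alpha,k}$ is affine and nonnegative on the $k$-th polytope. Thus

$$
f_\alpha(x):=G_\alpha(x,xx^T)=\sum_{k=1}^RG_{\alpha,k}(y_k(x))\qquad(x\in H),\tag{8}
$$

and all the terms are nonnegative.

The monomials $1$, $x_j$ and $x_jx_l$ ($j<l$) are linearly independent on $H$, so $f_\alpha$ is not identically zero. Scale it to have mean one, and write

$$
f_\alpha(x)=1+\sum_jf_jx_j+\sum_{j<l}f_{jl}x_jx_l .
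$$

Since $f_\alpha\ge0$, every coefficient has absolute value at most one. Hence $f_\alpha\le n^2$.

The inequality $G_\alpha(0,X(\alpha,\lambda))<0$ says that $\sum_{j<l}f_{jl}\alpha_j\alpha_l>n/\lambda$. Expanding $e^{i\theta\alpha\cdot x}=\prod_j(\cos\theta+i\alpha_jx_j\sin\theta)$ and averaging over $x$, we find

$$
\begin{aligned}
\mathbb E[f_\alpha(x)\cos(\theta\alpha\cdot x)]
&=\cos^n\theta\,\Bigl(1-\tan^2\theta\sum_{j<l}f_{jl}\alpha_j\alpha_l\Bigr)\\
&\le-\cos^n\theta\,\bigl(\xi^2/\lambda-1\bigr)\le-5.5\,\xi\gamma .
\end{aligned}\tag{9}
$$

The last step uses $\xi^2/\lambda-1\ge6\xi$ and $\cos^n\theta\to\gamma$.

Define $h_k(\alpha,x)=n^{-2}G_{\alpha,k}(y_k(x))$ for $\alpha\in\mathcal B$, and $h_k(\alpha,x)=0$ otherwise. Each $h_k$ takes values in $[0,1]$ and has rank at most $D+1$. By (8), $\sum_k\mathbb Eh_k=\beta/n^2$. Summing Theorem 4 over $k$ and using (9), we get

$$
5.5\,\xi\gamma\beta\le5\,\xi\gamma\beta+3Rn^2\exp(-\varepsilon_1n/\log^2n).
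$$

With (7), this gives $\beta\le\exp(-\varepsilon n/\log^2n)$ for large $n$. ∎

Taking $\lambda=2$ shows that a decomposition satisfying (7) gives a negative bound for the nonnegative objective $(\alpha\cdot x)^2$, for almost every $\alpha$.

Neither limit in (7) can be raised much. The set $\operatorname{conv}\{(x,xx^T):x\in H\}$ is itself a single subproblem of dimension $n(n+1)/2$. It can also be described with $2^n$ nonnegative weights, each a subproblem of dimension one.

The theorem applies to approximate formulations as well.

**Theorem 6:** Fix $\rho\ge0$, let $\varepsilon$ be given by Theorem 5 for $\lambda=\rho+2$, and let $n$ be sufficiently large. Let $\mathcal C$ be a set of symmetric matrices with

$$
\{xx^T:x\in H\}\subseteq\mathcal C\subseteq\{X:X\succeq-\rho I\}.
$$

If $R$ and $D$ satisfy (7), then $\mathcal C$ is not an affine image of an affine section of a product of $R$ convex subsets of $\mathbb R^D$.

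**Proof:** Such a representation, together with the equations $X_{jj}=1$, would be a decomposition in which $x$ is free. By Theorem 5, $\mathcal C$ would contain some $X(\alpha,\rho+2)$. This matrix has an eigenvalue below $-\rho$. ∎

Theorem 6 covers the cut polytope, its standard semidefinite relaxation, and the positive semidefinite cone. It also covers every set lying between $\{X\succeq0:\operatorname{tr}X=n\}$ and its dilation by $1+\rho$ about $I$, which is the approximation considered by Song and Parrilo (2023). For semidefinite blocks of any order $k\le\sqrt\varepsilon\,n/\log n$, it raises their bound to $\exp(\Omega(n/\log^2n))$ blocks.

## 3. BOUND IMPROVING SEQUENCES FOR BINARY QUADRATIC CONSTRAINED PROBLEMS

We now turn to the class treated by Bárcia and Coelho (1987):

$$
z^*=\min\{cz:\ dz+z^TQz\le p,\ Az\le b,\ z\in\{0,1\}^N\}.\tag{BQP}
$$

Their method, which builds on Bárcia (1984), uses two subproblems. One is a linear knapsack problem with the constraint $cz\ge l_k$, where $l_k$ is the current bound. The other is a convex program containing the original constraints, with the diagonal of $Q$ adjusted by means of $z_j^2=z_j$. Both depend on the instance, so we allow them in addition to a decomposition.

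The affine change from $\pm1$ to 0-1 variables turns a decomposition into a relaxation in variables $(z,Z)$, where $Z$ stands for $zz^T$ and has diagonal $z$. Let $\mathcal S$ be the semidefinite relaxation $Z\succeq zz^T$, or equivalently $X\succeq xx^T$. Given decompositions $\mathcal P_0,\mathcal P_1,\dots$, define

$$
\begin{aligned}
l_{k+1}=\inf\ &cz\\
&dz+\langle Q,Z\rangle\le p,\quad Az\le b,\\
&(z,Z)\in\mathcal P_k\cap\mathcal S,\\
&z\in\operatorname{conv}\{u\in\{0,1\}^N:cu\ge l_k\}.
\end{aligned}\tag{BIS}
$$

This step is at least as strong as that of Bárcia and Coelho, for every convexifying choice of diagonal. Indeed, adjusting the diagonal does not change $dz+\langle Q,Z\rangle$. Once $Q\succeq0$, we have $z^TQz\le\langle Q,Z\rangle$ on $\mathcal S$. So a feasible $z$ in (BIS) is feasible for their convex subproblem and lies in the hull of their knapsack subproblem. Weak duality gives the comparison.

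We first show that a small decomposition may add nothing to convexification. In this section $\varepsilon$ is the constant of Theorem 5 for $\lambda=2$.

**Theorem 7:** Let $n$ be odd and sufficiently large, and let $\mathcal P$ be given by a decomposition satisfying (7). For all but a fraction $\exp(-\varepsilon n/\log^2n)$ of the vectors $\alpha\in H$, the set $\mathcal P\cap\mathcal S$ contains a point $(0,X)$ with $\alpha^TX\alpha=0$. On the other hand, $\min_{x\in H}(\alpha\cdot x)^2=1$.

**Proof:** Apply Theorem 5 with $t=n/(n-1)$. The matrix $X(\alpha,t)$ is then positive semidefinite, with $\alpha$ in its kernel. The last assertion holds because $n$ is odd. ∎

Now write $z=(z',w_0,\dots,w_m)$, where $z'$ has $n$ coordinates, and put $x=2z'-\mathbf 1$. Consider the following instance of (BQP):

$$
\min\Bigl\{\sum_{j=0}^m2^jw_j+\eta z':\ (\alpha\cdot x)^2\le w_m,\ z\in\{0,1\}^{n+m+1}\Bigr\}.\tag{10}
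$$

The vector $\eta$ is a perturbation, required only to satisfy $0\le\eta z'<1$ on $\{0,1\}^n$. The matrix of the quadratic constraint is positive semidefinite. With $\eta_j=2^{-j}$, $j=1,\dots,n$, the objective is injective, so the convergence conditions of Bárcia and Coelho hold.

**Theorem 8:** Let $n$ be odd and sufficiently large, and let $m$ be the largest integer with $2^m<\exp(\varepsilon n/\log^2n)$. Fix decompositions $\mathcal P_0,\mathcal P_1,\dots$ in $n+m+1$ binary variables, each satisfying (7). Then there is $\alpha\in H$ such that, for every admissible $\eta$, the sequence (BIS) for problem (10), started at $l_0=0$, satisfies

$$
l_k<z^*\qquad\text{for all }k\le2^m .
$$

**Proof:** Every feasible point has $w_m=1$, so $z^*\ge2^m$.

For $0\le k<2^m$, let $w$ be the vector of binary digits of $k$, so that $w_m=0$. Consider the affine map

$$
(z',Z')\longmapsto\left((z',w),\ \begin{pmatrix}Z'&z'w^T\\ wz'^T&ww^T\end{pmatrix}\right).
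$$

It sends lifted binary points to lifted binary points, and it preserves membership in $\mathcal S$. The preimage of $\mathcal P_k$ is therefore given by a decomposition in $n$ variables with the same subproblems. By the choice of $m$, some $\alpha$ satisfies the conclusion of Theorem 7 for all these $2^m$ decompositions.

Suppose $l_k\le k<2^m$. Take the point supplied by Theorem 7 for the $k$-th decomposition, and apply the map above. Its image lies in $\mathcal P_k\cap\mathcal S$ and satisfies the linearized quadratic constraint. Its $z$-part is $(\tfrac12\mathbf 1,w)$.

Every binary point with this $w$ has cost in $[k,k+1)$. So $(\tfrac12\mathbf 1,w)$ lies in the knapsack hull and has cost below $k+1$. Hence $l_{k+1}<k+1$, and induction completes the proof. ∎

For the two subproblems of Bárcia and Coelho alone, slow convergence on (10) is elementary. The content of Theorem 8 is that it persists whatever subproblems are added, provided that:

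(i) their feasible sets and linking equations are chosen without knowledge of $\alpha$;

(ii) each has dimension at most $\varepsilon n^2/\log^2n$;

(iii) there are at most $\exp(\varepsilon n/\log^2n)$ of them in each iteration.

Condition (i) still allows a method to select its subproblems, after seeing the instance, from a fixed catalogue of the size in (iii). Using the whole catalogue can only give a stronger bound.

A single subproblem of quadratic dimension changes the outcome completely. If $\mathcal P_0$ is the convex hull of the points $(z,zz^T)$, then $l_1=z^*$ for problem (10), because $(\alpha\cdot x)^2-w_m\ge0$ at every binary point.

## 4. CONCLUSIONS

We have determined, up to logarithmic factors, how large the subproblems of a fixed exact decomposition of binary quadratic programming must be when their number is well below that of complete enumeration. Only their dimension is used in the proof, so the result holds however hard they are to solve. The quadratic subproblem that Bárcia and Coelho wished to avoid cannot be replaced, in this model, by substantially smaller ones.

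The result concerns formulations and does not bound the running time of arbitrary algorithms. Our instances are easy for a method that examines $\alpha$ and uses parity. Nor does the result contain the known bounds for a single semidefinite constraint of very large order.

Two questions remain open. One is whether the factors $\log^2n$ in (7) can be removed. The other is whether the analogous threshold for polynomials of degree $k$ is close to $n^k$.

## 5. REFERENCES

Austin, T. (2018). Measure concentration and the weak Pinsker property. *Publications Mathématiques de l'IHÉS* 128.

Bárcia, P. (1984). Bound improving sequences: a tool for discrete programming. Working Paper 18, Faculdade de Economia, Universidade Nova de Lisboa.

Bárcia, P. and Coelho, J.D. (1987). Constructive dual methods for nonlinear discrete programming problems. Working Paper 67, Faculdade de Economia, Universidade Nova de Lisboa.

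Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing* 41.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176.

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence* (2026). arXiv:2612.35578.

Fawzi, H. (2021). On polyhedral approximations of the positive semidefinite cone. *Mathematics of Operations Research* 46.

Fawzi, H. and Parrilo, P.A. (2013). Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. Preprint.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R. and de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62.

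Gouveia, J., Parrilo, P.A. and Thomas, R.R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38.

Guignard, M. and Kim, S. (1987). Lagrangean decomposition: a model yielding stronger Lagrangean bounds. *Mathematical Programming* 39.

Jörnsten, K. and Näsberg, M. (1986). A new Lagrangian relaxation approach to the generalized assignment problem. *European Journal of Operational Research* 27.

Kothari, P.K. and Lin, A.D. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Lee, J.R., Raghavendra, P. and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *Proceedings of STOC 2015*.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics 1989*, Cambridge University Press.

Saunderson, J. (2020). Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization* 30.

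Sherstov, A.A. (2012). The communication complexity of gap Hamming distance. *Theory of Computing* 8.

Song, D. and Parrilo, P.A. (2023). On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. *Mathematical Programming* 198.

Vidick, T. (2012). A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem. *Chicago Journal of Theoretical Computer Science*.
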